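# One Untrained Attention Head Is a Complete Graph Invariant on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a single softmax attention head with random node identifiers tells all graphs apart in expectation. The Tokenized Graph Transformer (TokenGT) can tag its node and edge tokens with orthogonal random features, and its mean prediction over these features is an isomorphism invariant. We prove that, for almost all weights, this one real number differs on any two non-isomorphic graphs, of any sizes. One head, one identifier channel and ten parameters suffice, with no MLP. The result extends to full-size models, hypergraphs and Performer attention. With many heads, averaging over identifiers becomes unnecessary: one entry of the head-averaged attention map of an untrained layer converges to a complete invariant. The proofs rest on a theorem of independent interest, that the moments of a sum of correlated lognormal variables determine all the underlying means and covariances up to order. We also show that the separation can be exponentially small.

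## 1 Introduction

Kim et al. [1] introduced TokenGT, which feeds the nodes and edges of a graph to an unmodified Transformer and conveys incidence through orthonormal node identifiers. They proved that $n^k$ tokens and $\mathrm{bell}(2k)$ heads suffice to match the $k$-dimensional Weisfeiler–Leman ($k$-WL) test. Müller and Morris [2] reduced the number of heads to $2k$ and went strictly beyond $k$-WL. No fixed level of this hierarchy distinguishes all graphs [5]. Universality theorems do distinguish all graphs of bounded size, but they let the network grow with the bound [6, 7, 8].

The construction in [1] treats two properties of softmax as obstacles. It removes the finite temperature by passing to the hardmax limit, and it cancels the denominator with an MLP. Randomness plays no part in it either, although one of the two proposed kinds of identifier, orthogonal random features (ORFs), is random. We keep all three and ask: *how much of the graph survives when an ordinary attention head is averaged over ORFs?*

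One might expect very little. A head at the `[graph]` token scores each edge on its own and never compares two identifiers. Without its denominator, its mean output on a simple graph depends only on the numbers of nodes and edges.

We prove that with the denominator the entire graph survives. For almost all weights, the mean output of one head is injective on the isomorphism classes of all finite graphs. It follows that the same is true of TokenGT (ORF) at any depth and any width of at least four, including the architecture used for PCQM4Mv2 in [1]. The number of parameters and the identifier dimension are independent of the graph, and only node and edge tokens are used. To our knowledge, this is the first such guarantee for a standard graph network of fixed size.

We then show that heads can replace averaging. A frozen random attention layer with a linear readout approximates any function on graphs of bounded size in one forward pass, uniformly over all orthonormal identifiers. These results concern expressiveness in exact arithmetic, and they do not yield an efficient isomorphism test.

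## 2 Averaged TokenGT

**Tokens.** Fix an order $k\ge2$ and a countable feature set $\mathcal X\subset\mathbb R^C$. A *graph* $G$ consists of nodes $[n]$ with $n\geq 1$, a set $\mathcal I\subseteq[n]^k$ of tokens containing every *node token* $(v,\dots,v)$, and features $X_{\mathbf i}\in\mathcal X$ for $\mathbf i\in\mathcal I$. An isomorphism is a node bijection that preserves tokens and features. This covers sparse and dense representations of directed graphs and hypergraphs. A *simple graph* has $k=2$, no features, and two tokens $(u,v),(v,u)$ for each edge. An isomorphism invariant is *complete* if it differs on any two non-isomorphic graphs.

Given identifiers $P\in\mathbb R^{n\times d_p}$, the token vectors are
$$x_{\mathbf i}=[X_{\mathbf i},P_{i_1},\dots,P_{i_k},E^{\gamma(\mathbf i)},0],\qquad x_0=[0,\dots,0,1].$$
Here $0$ indexes the `[graph]` token, and $E^{\gamma(\mathbf i)}$ is the one-hot code of the equality pattern of $\mathbf i$. The vectors have dimension $D=C+kd_p+\mathrm{bell}(k)+1$. The trainable type and `[graph]` embeddings are then rows of the input projection.

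**Node Identifiers.** For each $n$ fix $\hat n\ge n$. Take the first $n$ rows of a Haar-random matrix in $O(\hat n)$, and truncate or zero-pad them to length $d_p$. The case $\hat n=n$ gives the ORFs of [1]. Any $d_p\ge1$ is allowed. The law of $P$ is invariant under row permutations, so all the averages below are isomorphism invariants.

**Single Head.** In the first layer, the query of the `[graph]` token does not depend on the input. A head with scalar values is therefore described by $\theta=(\kappa,\nu)\in\mathbb R^{2D}$. With logits $\ell_t=\langle\kappa,x_t\rangle$ and values $v_t=\langle\nu,x_t\rangle$, its output and mean output are
$$A_G(\theta,P)=\frac{\sum_{t\in\mathcal I\cup\{0\}}v_te^{\ell_t}}{\sum_{t\in\mathcal I\cup\{0\}}e^{\ell_t}},\qquad \bar A_G(\theta)=\mathbb E_P\,A_G(\theta,P).$$
For simple graphs and $d_p=1$ there are ten parameters.

**Main Transformer.** A *TokenGT* projects the tokens by $w^{in}$ to a dimension $d_{\mathcal T}\ge4$, applies one or more residual layers of multihead attention and MLP, and reads the `[graph]` token linearly. We assume the following.

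- The activation is real-analytic, as GELU is.
- Layer normalization is either absent, or applied with a stabilizer $\epsilon>0$ before each sublayer and the readout.
- Biases and gains are either trainable or fixed at $0$ and $1$.
- Attention is either softmax, or Performer attention [19] with features $\phi(y)=(e^{\langle\omega_j,y\rangle-|y|^2/2})_j$ for any fixed nonempty finite list of vectors $\omega_j$.

We write $F_G(\Theta,P)$ for the prediction under weights $\Theta$, and $\bar F_G(\Theta)=\mathbb E_PF_G(\Theta,P)$.

## 3 Theoretical Analysis

### 3.1 Preliminary: Exponential Sums

Throughout, $g$ is a standard Gaussian vector of the appropriate dimension.

**Definition 1.** A *positive exponential sum* on $\mathbb R^d$ is a function $f(x)=\sum_{z\in S}w_ze^{\langle z,x\rangle}$, where $S\subset\mathbb R^d$ is finite and nonempty and all $w_z>0$. Two such sums are *congruent* if $f'=f\circ U$ for some $U\in O(d)$.

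Distinct exponentials are linearly independent, so $f$ determines its *exponents* $z$ and *weights* $w_z$. Congruence therefore means that an orthogonal map matches the exponents and preserves their weights. We use two standard facts.

**(F1)** A nonzero real-analytic function on a connected open set vanishes only on a null set. Integrating some variables of a real-analytic function against a compactly supported probability measure preserves analyticity in the others.

**(F2)** Let $\pi_b$ be polynomials indexed by finitely many numbers $b>0$. If $\sum_b\pi_b(N)b^N=O(\varepsilon^N)$ as the integer $N\to\infty$, then $\pi_b=0$ for every $b>\varepsilon$. Indeed, the largest $b$ with $\pi_b\neq0$ dominates the sum.

### 3.2 Can the Softmax Denominator See a Graph?

Give each node a Gaussian identifier $g_v$, and consider the edge part of a denominator, $Z=\sum_{\{u,v\}}e^{\beta(g_u+g_v)}$. With $q=e^{\beta^2}$,
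$$\mathbb EZ^N=\sum_{e_1,\dots,e_N}q^{\frac12\sum_vd_v^2},$$
where $d_v$ is the degree of $v$ in the edge sequence $e_1,\dots,e_N$. Two triangles and a hexagon, which color refinement confuses, have the same first two moments. Counting triples of distinct edges shows that their third moments differ by
$$6q^3\big[(2q^3+18q)-(6q^2+12q+2)\big]=12q^3(q-1)^3 .$$

Each moment collapses all patterns with $N$ edges to the single statistic $\sum_vd_v^2$, so different subgraph counts could cancel. We rule this out by taking $N$ large. The moment is then dominated by sequences that repeat one token almost $N$ times. Its full asymptotic expansion reveals how the other tokens sit relative to that token. This lets us condition on the logit of that token, which removes one Gaussian coordinate, and induction does the rest.

### 3.3 One Attention Head Is a Complete Graph Invariant

We begin with the general statement about denominators. Proofs not given here are in Appendix A.1.

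**Theorem 1.** *Let $f_1,\dots,f_M$ be pairwise non-congruent positive exponential sums on $\mathbb R^d$. Then the sequences $(\mathbb Ef_i(g)^N)_{N\ge0}$ are linearly independent. Moreover, if the largest norm $R$ of their exponents is positive and $\lambda_1,\dots,\lambda_M\ne0$, then $\sum_i\lambda_i\mathbb Ef_i(g)^N$ is not $O(e^{N^2R_0^2/2})$ for any $0\le R_0<R$.*

**Corollary 1.** *Let $\ell$ and $\ell'$ be Gaussian vectors, possibly degenerate, neither of which has two coordinates that differ by a constant. If $\sum_te^{\ell_t}$ and $\sum_te^{\ell'_t}$ have the same moments of all positive integer orders, then $\ell'$ has the law of a permutation of $\ell$.*

To see this, write $\ell_t=\log w_t+\langle z_t,g\rangle$, do the same for $\ell'$ in the same space, and apply Theorem 1. No genericity is needed. The statement fails for the maximum in place of the sum. For unit vectors $z_t$ in the plane, the law of $\max_t\langle z_t,g\rangle$ depends on the angles between consecutive vectors but not on their cyclic order.

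The node tokens turn congruence into isomorphism, which gives the following.

**Lemma 1.** *For pairwise non-isomorphic graphs $G_1,\dots,G_M$, the functions $\bar A_{G_1},\dots,\bar A_{G_M}$ on $\mathbb R^{2D}$ are linearly independent.*

Our main result follows.

**Theorem 2.** *Fix any $k\geq2$ and $d_p\ge1$.*

*(a) For almost every $\theta$, the map $G\mapsto\bar A_G(\theta)$ is complete on all finite graphs.*

*(b) For every TokenGT architecture and almost every $\Theta$, the map $G\mapsto\bar F_G(\Theta)$ is complete on all finite graphs.*

Thus a network whose weights are drawn from any density almost surely separates, in the mean, every pair that any level of the WL hierarchy separates. Training preserves this property.

**Corollary 2.** *Fix a finite sequence of real-analytic losses, such as squared errors on given minibatches with given identifiers. For almost every initialization and step size, the mean prediction is still complete after one gradient step on each loss in turn.*

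Linear independence also allows fitting by a linear readout alone.

**Theorem 3.** *(a) For almost every $(\theta_1,\dots,\theta_H)$, any real labels on any $H$ pairwise non-isomorphic graphs are fitted exactly by $G\mapsto\sum_ho_h\bar A_G(\theta_h)$ for some $o\in\mathbb R^H$.*

*(b) Let $G_1,\dots,G_M$ be pairwise non-isomorphic graphs with at most $d_p$ nodes, and let $y\in\mathbb R^M$. There is a function $\psi$ such that, for independent standard Gaussian $\theta_1,\theta_2,\dots$, almost surely*
$$\max_i\sup_P\Big|\frac1H\sum_{h=1}^H\psi(\theta_h)A_{G_i}(\theta_h,P)-y_i\Big|\to0\quad\text{as }H\to\infty,$$
*where the supremum is over all $P$ with orthonormal rows.*

Part (a) is optimal, since $H$ readout weights cannot fit all labelings of $H+1$ graphs. Part (b) involves no averaging over identifiers. It covers the full matrix of Laplacian eigenvectors under every choice of signs and bases.

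Even the readout can be dropped. Consider simple graphs with $n\ge2$, and any $P$ with orthonormal rows. Feed the tokens $[P_u,P_v,E,0]$ and $x_0=[0,0,0,\rho]$ directly to a softmax attention layer. Here $E$ is $E^{\mathcal V}$ for nodes and $E^{\mathcal E}$ for edges, and these are any two fixed vectors of different norms. Let all query and key weights be independent $\mathcal N(0,\sigma^2)$, with any head size $d_H\ge1$. Let $\alpha^h_{00}$ be the attention that `[graph]` pays to itself in head $h$.

**Theorem 4.** *As $H\to\infty$, the average $\frac1H\sum_h\alpha_{00}^h$ converges almost surely to a number $\Phi_G(\sigma,\rho)$ that depends on neither $P$ nor $d_p$. For almost every $(\sigma,\rho)\in(0,\infty)^2$, this number is a complete invariant of simple graphs with at least two nodes.*

### 3.4 Limits of a Single Head

Lemma 1 needs both the denominator and the finite temperature. An *unnormalized* head outputs $\sum_tv_te^{\ell_t}$. A *hardmax* head averages $v_t$ over the tokens that maximize $\ell_t$.

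**Proposition 1.** *On simple graphs with $n$ nodes, consider the linear span of the mean outputs of a head over all weights. For softmax heads it is the space of all invariants, of dimension at least $2^{\binom n2}/n!$. For hardmax heads its dimension is $2^{O(n\log n)}$, uniformly in $d_p$. For unnormalized heads its dimension is at most $2$.*

No choice of weights gives a head a large margin on all pairs. Let $C_r$ be the cycle of length $r\geq3$, and let $2C_r$ be two disjoint copies of it.

**Proposition 2.** *If the values of a head always satisfy $|v_t|\le B$ on graphs with $2r$ nodes, then*
$$|\bar A_{2C_r}(\theta)-\bar A_{C_{2r}}(\theta)|\le(2r+1)2^{1-r}B .$$

## 4 Related Work

**Transformers for Graphs.** The tokenization and the ORF identifiers are due to Kim et al. [1]. Müller and Morris [2] exceed color refinement with node and edge tokens, and exceed $k$-WL with $n^k$ tokens. Zhou et al. [3] study the expressiveness of higher-order Transformers, and Müller et al. [4] reach 3-WL with modified attention. These guarantees hold for a single pass through a finite network, whereas Theorem 2 concerns the mean and Theorem 4 a limit.

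**Random Identifiers and Completeness.** Averaging over identifiers goes back at least to relational pooling [6]. Random features give universality on graphs of bounded size [7, 8], and Nerem et al. [9] study random-feature message passing across sizes. Soeteman et al. [21] instead require the answer to be independent of the identifiers. Completeness in expectation is the notion of Welke et al. [10], who achieve it by sampling homomorphism counts into a vector whose dimension grows with the graph. Djellabi and Henry [22] obtain generic separation from quantum dynamics. Artificial scalars that are complete in expectation are easy to build: encode a randomly relabeled graph as an integer $c$ and output $e^{-c}$. Our contribution is that a plain softmax head already has this property.

**Generic and Random Weights.** Passing from one separating parameter to almost all parameters by analyticity is a known technique. Amir et al. [11] and Bravo et al. [12] use it to match color refinement with narrow networks. Nikolaou et al. [13] use it to prove that language models are injective at initialization and after training, which suggested Corollary 2. In our setting the difficulty is to show that a separating parameter exists after averaging. Infinite-width limits of attention are studied in [14] and, for graphs, in [15]. Fu et al. [16] study attention with frozen random query and key weights. Given Lemma 1, Theorem 3(b) is a random-feature argument of that kind.

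**Lognormal Sums.** The right tail of a lognormal sum is governed by its summands of largest variance [17]. Our proof starts from the same phenomenon and uses every order of the expansion. Identifying a Gaussian vector from its maximum or minimum is a classical problem [18]. We are not aware of an earlier statement of Theorem 1 or Corollary 1.

## 5 Conclusion

Averaged over ORF identifiers, one generic softmax head determines its input graph, and so does a generic TokenGT. The information is carried by the softmax denominator.

The results are qualitative, and we ran no experiments. Proposition 2 shows that the gap between two graphs can be exponentially small, and we have no general lower bound on it. It is open whether a head with bounded values can separate each pair of $n$-node simple graphs with gap $e^{-\mathrm{poly}(n)}$. It is also open whether hardmax heads separate all pairs, since Proposition 1 rules out only linear independence.

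## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Theorem 1 (Section 3.3)

Write $f_i(x)=\sum_{z\in S_i}w_{i,z}e^{\langle z,x\rangle}$, and suppose for now that $R>0$. A *pivot* is a pair $j=(i,p)$ with $p\in S_i$ and $|p|=R$. For such a pair, write $f_j=f_i$, $\lambda_j=\lambda_i$, $p_j=p$ and $w_j=w_{i,p}$. Let $\tau_j(x)=w_je^{\langle p_j,x\rangle}$ be the corresponding summand. We first show that a relation among moments persists when a real power of the pivot is inserted.

**Lemma 2.** *Suppose that $\sum_i\lambda_i\mathbb Ef_i(g)^N=O(e^{N^2R_0^2/2})$ with $0\le R_0<R$. Then, for all real $y$ and all integers $N\ge0$,*
$$\sum_{\text{pivots }j}\lambda_j\,\mathbb E\big[\tau_j(g)^yf_j(g)^N\big]=0.\tag{1}$$

*Proof.* Put $u_j=f_j/\tau_j-1$, which is a finite and possibly empty sum of exponentials. For integers $s\ge0$, with $0^0=1$, define
$$B_s(y)=\sum_j\lambda_jw_j^y\,\mathbb E\,u_j(g+yp_j)^s .$$
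Expanding the power gives a finite sum $B_s(y)=\sum_{b>0}c_{s,b}b^y$. Shifting the Gaussian by $yp_j$ gives
$$\sum_j\lambda_j\mathbb E\big[\tau_j(g)^yu_j(g)^s\big]=e^{y^2R^2/2}B_s(y).\tag{2}$$
We show that all $c_{s,b}$ vanish.

Start from the expansion
$$\mathbb Ef_i(g)^N=\sum_{(z_1,\dots,z_N)\in S_i^N}w_{i,z_1}\cdots w_{i,z_N}\,e^{|z_1+\dots+z_N|^2/2}.$$
By Cauchy–Schwarz and finiteness, there is $\eta>0$ such that $\langle z,z'\rangle\le R^2-\eta$ for all $i$ and all $z,z'\in S_i$, unless $z=z'$ and $|z|=R$. Suppose that each $p\in S_i$ of norm $R$ occurs $N_p$ times in a tuple. Then
$$|z_1+\dots+z_N|^2\le N^2R^2-\eta\Big(N^2-\sum_pN_p^2\Big).$$

Fix an integer $s_0\geq0$, and let $N>2s_0$ and $W=\max_if_i(0)$. If every $N_p$ is less than $N-s_0$, then $\sum_pN_p^2\le N(N-s_0)$. Such tuples contribute at most $e^{N^2R^2/2}\varepsilon^N$ in total, where $\varepsilon=We^{-\eta s_0/2}$.

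Every other tuple has a unique pivot $j$ that occurs exactly $N-s$ times for some $s\le s_0$. For given $j$ and $s$, these tuples contribute
$$\binom Ns\mathbb E\big[\tau_j^{N-s}(f_j-\tau_j)^s\big]=\binom Ns\mathbb E\big[\tau_j^Nu_j^s\big].$$
Sum with coefficients $\lambda_i$, divide by $e^{N^2R^2/2}$, and use (2) and the hypothesis. This gives
$$\sum_b\Big(\sum_{s\le s_0}c_{s,b}\binom Ns\Big)b^N=\sum_{s\le s_0}\binom NsB_s(N)=O(\varepsilon^N).$$
By (F2), the inner polynomial vanishes for every $b>\varepsilon$. The polynomials $\binom Ns$ are linearly independent, so $c_{s,b}=0$ whenever $s\le s_0$ and $b>We^{-\eta s_0/2}$. The coefficients $c_{s,b}$ do not depend on $s_0$, so letting $s_0\to\infty$ shows that all of them vanish.

Hence (2) is zero for all real $y$ and all $s$. Now (1) follows from the identity $\tau_j^yf_j^N=\sum_s\binom Ns\tau_j^{y+N}u_j^s$. ∎

*Proof of Theorem 1.* We use induction on $d$. If $R=0$, which includes the case $d=0$, the $f_i$ are distinct positive constants and their power sequences are independent. A nontrivial linear relation may be restricted to its nonzero coefficients. It therefore remains to derive a contradiction from the hypothesis of Lemma 2 when $R>0$ and all $\lambda_i\ne0$.

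*Conditioning on a pivot.* For each pivot, choose $U_j\in O(d)$ with $U_je_1=p_j/R$, and put $h_j=(\log w_j)/R$. For $t\in\mathbb R$ and $x\in\mathbb R^{d-1}$, let
$$\tilde f_j(t,x)=f_j\big(U_j(t-h_j,x)\big).$$
In these coordinates $\tau_j=e^{Rt}$. Let $\varphi$ be the standard normal density, and let $g'$ be standard Gaussian in $\mathbb R^{d-1}$. Equation (1) becomes
$$\int_{\mathbb R}e^{yRt}\sum_j\lambda_j\varphi(t-h_j)\,\mathbb E\tilde f_j(t,g')^N\,dt=0\qquad\text{for all }y\in\mathbb R.$$
The sum is continuous in $t$ and decays faster than any exponential. Uniqueness of the two-sided Laplace transform gives
$$\sum_j\lambda_j\varphi(t-h_j)\,\mathbb E\tilde f_j(t,g')^N=0\qquad\text{for all }t\text{ and }N.\tag{3}$$

*Comparing sections.* Write $j\sim j'$ if some $V\in O(d-1)$ satisfies $\tilde f_{j'}(t,x)=\tilde f_j(t,Vx)$ for all $t$ and $x$. This is an equivalence relation. We claim that, outside a countable set of $t$, the sections $\tilde f_j(t,\cdot)$ and $\tilde f_{j'}(t,\cdot)$ are congruent exactly when $j\sim j'$.

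Indeed, $\tilde f_j(t,x)=\sum_{z\in\tilde S_j}\tilde w_{j,z}(t)e^{\langle z,x\rangle}$, where $\tilde S_j$ does not depend on $t$ and each $\tilde w_{j,z}$ is positive and analytic. A congruence at $t$ is a bijection $\pi:\tilde S_j\to\tilde S_{j'}$, induced by an orthogonal map, with $\tilde w_{j',\pi z}(t)=\tilde w_{j,z}(t)$ for all $z$. There are finitely many such bijections. For each one, these equations hold either for all $t$, in which case $j\sim j'$, or for only countably many $t$. This proves the claim.

*Applying the induction hypothesis.* For $t$ outside the exceptional set, (3) and the theorem in dimension $d-1$ give
$$\sum_{j\in K}\lambda_j\varphi(t-h_j)=0$$
for every equivalence class $K$. By continuity this holds for all $t$. Distinct translates of $\varphi$ are linearly independent, so $\sum_{j\in K,\,h_j=h}\lambda_j=0$ for every $K$ and $h$.

If $j\sim j'$ and $h_j=h_{j'}$, then $f_j$ and $f_{j'}$ are congruent, so the two pivots have the same index $i$. Every nonempty sum above is therefore a positive integer multiple of a single $\lambda_i\ne0$. At least one pivot exists, so this is a contradiction. ∎

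#### A.1.2 Proof of Lemma 1 (Section 3.3)

Suppose that $\sum_i\lambda_i\bar A_{G_i}\equiv0$, where we may assume that all $\lambda_i\ne0$. For $\xi\in\mathbb R^C$ and $c\in\mathbb R^{\mathrm{bell}(k)}$, associate with a graph $G$ the following positive exponential sum on $\mathbb R^n$:
$$f_G(x)=\sum_{\mathbf i\in\mathcal I}w_{\mathbf i}e^{\langle z_{\mathbf i},x\rangle},\qquad w_{\mathbf i}=e^{\langle\xi,X_{\mathbf i}\rangle+c_{\gamma(\mathbf i)}},\qquad z_{\mathbf i}=\sum_{s=1}^k2^{s-1}e_{i_s}.$$
The binary digits of the coordinates of $z_{\mathbf i}$ determine $\mathbf i$, so the exponents are distinct. Write $f_i=f_{G_i}$, and choose $(\xi,c)$ so that:

1. among the tokens of $G_1,\dots,G_M$, the weight determines the feature and the equality pattern;
2. $f_i(0)\ne f_{i'}(0)$ whenever $G_i$ and $G_{i'}$ have different numbers of nodes.

By (F1) such a choice exists, since we only need to avoid the zeros of finitely many nonzero analytic functions. For condition 2, note that at $\xi=0$ the coefficient of $e^{c_\gamma}$ in $f_G(0)$ is $n$ when $\gamma$ is the node pattern.

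*From attention to moments.* Let $\nu$ select the last coordinate, so that $v_0=1$ and all other values are zero. For $\beta\in\mathbb R$ and $a>0$, take
$$\kappa=[\xi,\ \beta e_1,\ 2\beta e_1,\dots,2^{k-1}\beta e_1,\ c,\ -\log a],$$
where $e_1\in\mathbb R^{d_p}$. Then $A_G=1/(1+af_G(\beta p))$, where $p$ is the first column of $P$. Since $|p|\le1$, the geometric series in $a$ converges uniformly for small $a$. Comparing coefficients gives
$$\sum_i\lambda_i\,\mathbb Ef_i(\beta p^{(i)})^N=0\qquad\text{for all }\beta\in\mathbb R,\ N\ge0,\tag{4}$$
where $p^{(i)}$ is the identifier column for $G_i$.

*From ORFs to Gaussians.* The homogeneous part of degree $r$ in the Taylor series of $f_i(x)^N$ has the form $f_i(0)^NQ_{i,r}(N,x)$ with $Q_{i,r}$ a polynomial. To see this, expand $(1+u)^N$ for $u=f_i/f_i(0)-1$, and note that only the powers $u^s$ with $s\le r$ contribute. The coefficient of $\beta^r$ in (4) is thus
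$$\sum_i\lambda_if_i(0)^N\,\mathbb EQ_{i,r}(N,p^{(i)})=0 .$$
By (F2), this remains true when the sum is restricted to $I=\{i:f_i(0)=f_1(0)\}$. By condition 2, the graphs indexed by $I$ have the same number $n$ of nodes.

Let $\chi$ be an independent chi variable with $\hat n$ degrees of freedom. Then $\chi p^{(i)}$ is standard Gaussian in $\mathbb R^n$. Multiplying the restricted relation by $\mathbb E\chi^r$ therefore replaces $p^{(i)}$ by $g$. We may sum over $r$, because the Taylor series is dominated by $f_i(0)^Ne^{2^kN|g|}$. This yields
$$\sum_{i\in I}\lambda_i\mathbb Ef_i(g)^N=0\qquad\text{for all }N\geq0.$$

*From congruence to isomorphism.* By Theorem 1, $f_i$ and $f_{i'}$ are congruent for some distinct $i,i'\in I$. So an orthogonal map $U$ matches their exponents and preserves weights. By condition 1, it matches node tokens with node tokens. Their exponents are $(2^k-1)e_v$, so $Ue_v=e_{\pi(v)}$ for a permutation $\pi$. Hence $Uz_{\mathbf i}=z_{\pi(\mathbf i)}$ for every $\mathbf i$. Thus $\pi$ maps the tokens of $G_i$ onto those of $G_{i'}$, and it preserves features by condition 1. The two graphs are isomorphic, a contradiction. ∎

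#### A.1.3 Proof of Theorem 2 and Corollary 2 (Section 3.3)

The outputs $A_G$ and $F_G$ are jointly analytic in the weights and $P$, because all denominators and all arguments of square roots are positive. By (F1), $\bar A_G$ and $\bar F_G$ are analytic. There are countably many pairs of graphs. It therefore suffices to find one separating parameter for each non-isomorphic pair $G,G'$. Lemma 1 provides such a $\theta$, which proves (a).

For (b), we reproduce this head inside the given architecture. Set all biases to $0$ and all gains to $1$. Set the output matrices of all MLPs and all heads to zero, except for one head of the first layer. Since $d_{\mathcal T}\ge4$, there are orthonormal vectors $u_1,u_2,u_3$ orthogonal to the all-ones vector. The last $\mathrm{bell}(k)+1$ coordinates of every token sum to $1$, so for $\delta>0$ we can arrange
$$x_tw^{in}=\delta\,(u_1+\ell_tu_2+v_tu_3).$$
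For bounded $y$ in the span of $u_1,u_2,u_3$, layer normalization sends $\delta y$ to $c\delta y\,(1+O(\delta^2))$ with $c=\epsilon^{-1/2}$. If there is no normalization, put $c=1$. Projecting onto $u_1/(c\delta)$, $u_2/(c\delta)$ and $u_3/(c\delta)$ then recovers $1$, $\ell_t$ and $v_t$ as $\delta\to0$, uniformly in $P$.

For softmax attention, use these projections to form the query $\sqrt{d_H}\,e_1$, the key $\ell_te_1$ and the value $v_t$. Let the head write its result along $\delta u_1$, and let the readout be $u_1/(c\delta)$. The prediction converges uniformly in $P$ to $1+A_G(\theta,P)$, and likewise for $G'$. For small $\delta$ the two means differ.

For Performer attention, use instead the query $0$ and the key $y_t=(\ell_t/a-a)e_1$ with $a$ large. Then
$$\langle\phi(0),\phi(y_t)\rangle=e^{-a^2/2+\ell_t-\ell_t^2/(2a^2)}\sum_je^{\omega_{j,1}(\ell_t/a-a)}=C_a\,e^{\ell_t}\big(1+O(1/a)\big),$$
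uniformly in $t$ and $P$, where $C_a>0$ does not depend on $t$. The factor $C_a$ cancels on normalization. Taking $a$ large and then $\delta$ small again separates the means. This proves (b).

For Corollary 2, the trained weights $\Theta'$ depend analytically on the initialization and the step size, and they equal the initialization when the step size is zero. Hence $\bar F_G(\Theta')-\bar F_{G'}(\Theta')$ is a nonzero analytic function of the initialization and the step size, and (F1) applies to each pair. ∎

#### A.1.4 Proof of Theorem 3 (Section 3.3)

(a) Fix $H$ pairwise non-isomorphic graphs. By Lemma 1, the vectors $(\bar A_{G_i}(\theta))_{i\le H}$ span $\mathbb R^H$ as $\theta$ varies. So $\det(\bar A_{G_i}(\theta_h))_{i,h}$ is a nonzero analytic function. Apply (F1), and take the union of the null sets over the countably many choices of graphs.

(b) Define $\bar A$ using $\hat n=d_p$ for $n\le d_p$. Let $U\in O(d_p)$ act on $\theta$ by rotating each of its $2k$ identifier blocks, so that $A_G(U\theta,P)=A_G(\theta,PU)$. If $P$ has orthonormal rows and $U$ is Haar-random, then $PU$ has the identifier law just chosen. Hence $\mathbb E_UA_G(U\theta,P)=\bar A_G(\theta)$, and $\bar A_G$ is invariant under the action.

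We have $|A_{G_i}(\theta,P)|\le c|\theta|$ for a constant $c$. So the matrix $\Gamma_{ii'}=\mathbb E_\theta[\bar A_{G_i}\bar A_{G_{i'}}]$ is finite. It is positive definite by Lemma 1 and continuity. Put $\psi=\sum_i(\Gamma^{-1}y)_i\bar A_{G_i}$. Both $\psi$ and the Gaussian law of $\theta$ are invariant under the action, so for every $P$ with orthonormal rows,
$$\mathbb E_\theta\big[\psi(\theta)A_{G_i}(\theta,P)\big]=\mathbb E_\theta\big[\psi(\theta)\,\mathbb E_UA_{G_i}(U\theta,P)\big]=\mathbb E_\theta\big[\psi\bar A_{G_i}\big]=y_i .$$
The uniform strong law [20] states that empirical means converge almost surely, uniformly over a compact parameter set, if the integrand is continuous in the parameter and has an integrable envelope. Here the parameter is $P$ and the envelope is a multiple of $|\theta|^2$. ∎

#### A.1.5 Proof of Theorem 4 (Section 3.3)

The query $q$ of `[graph]` has law $\mathcal N(0,\rho^2\sigma^2I_{d_H})$. Given $q$, the logits have the joint law of $\beta\langle x_t,g\rangle$, where $\beta=\sigma|q|/\sqrt{d_H}$. Thus $\beta=a\chi$, where $a=\sigma^2\rho/\sqrt{d_H}$ and $\chi$ is a chi variable with $d_H$ degrees of freedom. The law of the logits depends on the tokens only through their Gram matrix, which is the same for all $P$ with orthonormal rows. The strong law gives the first claim, with $\Phi_G=\mathbb E\alpha^h_{00}$.

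The attention weight is a fixed bounded function of $q$, the key of `[graph]`, and the remaining rows of the key matrix. These are independent Gaussians with variances $\rho^2\sigma^2$ or $\sigma^2$, so $\Phi_G$ is analytic on $(0,\infty)^2$. By (F1) and countability, it suffices to show that $\Phi_G\equiv\Phi_{G'}$ forces $G\cong G'$.

Take $P=[I,0]$ with a common $d_p$ for both graphs. Let $f(g)=\sum_{t\ne0}e^{\langle x_t,g\rangle}$ for $G$, and define $f'$ likewise for $G'$. Let $g_0$ be the last coordinate of $g$, on which $f$ does not depend. Then
$$\Phi_G(\sigma,\rho)=\mathbb E\,\Psi_G(a\chi,\rho),\qquad \Psi_G(\beta,\rho)=\mathbb E\frac{e^{\beta\rho g_0}}{e^{\beta\rho g_0}+f(\beta g)} .$$

We use the following fact twice. If $u$ is bounded and continuous on $(0,\infty)$, $\chi$ is any chi variable, and $\mathbb Eu(a\chi)=0$ for all $a>0$, then $u=0$. This follows from uniqueness of the Laplace transform, after taking $(a\chi)^2$ as the variable of integration. Varying $\sigma$ with $\rho$ fixed, we obtain $\Psi_G\equiv\Psi_{G'}$.

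Now set $\beta=1$. Let $L=\log f(g)$ and $Y=L+\Lambda$, where $\Lambda$ is an independent standard logistic variable. Then $\Psi_G(1,\rho)=\Pr(Y\le\rho g_0)$. Averaging over the sign of $g_0$ gives
$$1-2\Psi_G(1,\rho)=\mathbb E\,\Delta(\rho|g_0|),\qquad \Delta(c)=\Pr(Y>c)-\Pr(Y<-c).$$
By the fact above, the two graphs have the same $\Delta$. They therefore have the same signed measure $\mathrm{law}(Y)-\mathrm{law}(-Y)$. The logistic law is symmetric, and its characteristic function $\pi\xi/\sinh\pi\xi$ never vanishes. So the two graphs also have the same $\mathrm{law}(L)-\mathrm{law}(-L)$. Integrating $e^{Nx}$ against this measure gives
$$\mathbb Ef(g)^N-\mathbb Ef'(g)^N=\mathbb Ef(g)^{-N}-\mathbb Ef'(g)^{-N}.\tag{5}$$

Let $R$ be the largest exponent norm in $f$ and $f'$. Since $n\ge2$, the sum $f$ has two distinct exponents. Their midpoint $z$ satisfies $|z|<R$ and $f(g)\ge e^{\langle z,g\rangle}$. The same holds for $f'$. So the right side of (5) is $O(e^{N^2R_0^2/2})$ for some $R_0<R$. By Theorem 1, $f$ and $f'$ are congruent.

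An orthogonal map thus matches the tokens of the two graphs. It preserves their types, because node and edge tokens have different norms. The inner product of the edge token $(u,v)$ with the node token of $w$ is $\mathbf 1[w\in\{u,v\}]+\langle E^{\mathcal V},E^{\mathcal E}\rangle$. The map therefore preserves incidence, and $G\cong G'$. ∎

#### A.1.6 Proof of Proposition 1 (Section 3.4)

The softmax claim is Lemma 1. For an unnormalized head, all edge tokens contribute the same expectation, so the mean output is affine in the number of edges.

For a hardmax head, let $a,b$ be the identifier blocks of $\kappa$. Each of $Pa$ and $Pb$ consists of $n$ coordinates of a uniform point on a sphere, possibly of radius zero. So each is either identically zero or almost surely has distinct coordinates. If both are zero, the attention weights do not depend on $P$. Since $\mathbb EP=0$, the mean output then depends only on the number of edges. Such functions span at most $n^2$ dimensions.

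Otherwise, consider all $n^2+1$ potential tokens, and identify $G$ with its set of tokens, including $0$. For a threshold $\tau$, let $U_\tau$ and $T_\tau$ be the sets of potential tokens with logit above $\tau$ and equal to $\tau$, respectively. Almost surely $|T_\tau|\le2n+1$ for all $\tau$. For example, if $Pa$ has distinct coordinates, then $T_\tau$ contains at most one edge token $(u,v)$ for each $v$.

For fixed $P$, split according to the largest logit present in $G$ and the tokens that attain it. This writes the output as a linear combination of the functions
$$G\mapsto\mathbf 1[G\cap U_\tau=\emptyset,\ G\cap T_\tau=T'],\qquad\emptyset\ne T'\subseteq T_\tau .$$
The pair $(U_\tau,T_\tau)$ is the sign pattern of $n^2+1$ fixed linear forms in $2n+4$ variables, namely $Pa$, $Pb$, the two type weights, $\ell_0$ and $\tau$. By the standard bound for hyperplane arrangements, $M$ linear forms in $d$ variables have at most $\sum_{j\le d}2^j\binom Mj\le(2M+1)^d$ sign patterns. All these outputs, and hence their means, lie in one space of dimension at most $2^{2n+1}(2n^2+3)^{2n+4}$. ∎

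#### A.1.7 Proof of Proposition 2 (Section 3.4)

For $\varepsilon\in\{\pm1\}^r$, let $G_\varepsilon$ have nodes $\mathbb Z_r\times\{\pm1\}$, with edges joining $(j,s)$ to $(j+1,\varepsilon_js)$. This graph is $2C_r$ if $\prod_j\varepsilon_j=1$, and $C_{2r}$ otherwise. Hence
$$\bar A_{2C_r}-\bar A_{C_{2r}}=2^{1-r}\,\mathbb E_P\sum_\varepsilon\Big(\prod_j\varepsilon_j\Big)A_{G_\varepsilon}(\theta,P).$$

Fix $P$. Let $Z_0$ and $V_0$ be the contributions of the `[graph]` and node tokens to the denominator and the numerator. Let $Z_j^\pm$ and $V_j^\pm$ be the contributions of the edges between layers $j$ and $j+1$ when $\varepsilon_j=\pm1$. Then $|V_0|\le BZ_0$ and $|V_j^\pm|\le BZ_j^\pm$.

Put $\Delta_j(x)=e^{-xZ_j^+}-e^{-xZ_j^-}$, which lies in $[-1,1]$ for $x\geq0$. Using $1/Z=\int_0^\infty e^{-xZ}dx$, the signed sum over $\varepsilon$ equals
$$\int_0^\infty e^{-xZ_0}\Big[V_0\prod_j\Delta_j(x)+\sum_j\big(V_j^+e^{-xZ_j^+}-V_j^-e^{-xZ_j^-}\big)\prod_{i\ne j}\Delta_i(x)\Big]dx .$$
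The term with $V_0$ contributes at most $|V_0|/Z_0\le B$ in absolute value. Each of the $2r$ terms with some $V_j^\pm$ contributes at most $|V_j^\pm|/Z_j^\pm\le B$. The signed sum is therefore at most $(2r+1)B$ in absolute value. ∎
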